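# Minimax Separation of Gaussian Sources with Mixed Spectra: An All-or-Nothing Threshold at $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual benchmark for independent component analysis of autocorrelated sources is the Cramér–Rao bound for known spectra. We determine what is lost when the spectra are unknown and may contain lines. We consider a fixed number of stationary Gaussian sources, with bounded variances and spectral densities bounded below, mixed by a well-conditioned matrix and observed at $T$ times. For two sources with smooth densities, arbitrary lines at Fourier frequencies and Whittle information at least $J$, uniformly consistent separation is possible if and only if $J/T^{2/3}\to\infty$. A closed-form estimator achieves it. For $J=T^\beta$ with $2/3<\beta<1$, the minimax error is $T^{1/2+o(1)}/J$, whereas the Cramér–Rao bound is of order $J^{-1/2}$. The same exponents hold for any fixed number of sources and arbitrary spectral measures, if the information is computed from tapered spectra and its few largest terms count only where one source dominates. They are attained by one confidence set, valid over the whole model. Finally, we construct pairs of sources whose lines are at least one Fourier bin apart, sixteen of them off the grid. These can be separated at rate $T^{-1/2}$ if the spectra are known, but admit no uniformly consistent estimator otherwise.

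## 1 Introduction

In independent component analysis (ICA) one observes
$$X(t)=AS(t),\qquad t=0,\dots,T-1,$$
where $A$ is an unknown real $M\times M$ matrix and the coordinates of $S$ are independent time series. The aim is to estimate the columns of $A$ up to order and scale.

Gaussian sources can be separated only through differences between their spectra. Methods include joint diagonalization of autocovariances [1] and Whittle likelihood [2, 3]. Limit theorems for fixed source distributions are available under short memory [4, 5] and under long memory [6]. When the source covariances are known, the Cramér–Rao bound is explicit [7].

Motivated by EEG, Lee, Shen and Truong [8] let each spectrum consist of a smooth density and an unknown set of atoms at Fourier frequencies, and estimated both together with $A$. Their asymptotic theory concerns linear processes, which have no atoms. It thus leaves open how well sources with unknown mixed spectra can be separated. The question is nonstandard because the number of possible atoms grows as fast as the number of observations.

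We give the minimax answer for Gaussian sources with bounded variances and spectral densities bounded below. Take two sources in the model of [8], with information at least $T^\beta$, $\beta<1$. The minimax error is of order one for $\beta<2/3$ and equals $T^{1/2-\beta+o(1)}$ for $\beta>2/3$. It therefore jumps from a constant to about $T^{-1/6}$. With a modified information index, this extends to $M$ sources and arbitrary spectral measures.

The exponent $2/3$ comes from lines that the sources share. A line of periodogram height $h$ in a single source makes the real and imaginary parts of the Fourier vector parallel to within $h^{-1/2}$. A shared line does the same by chance, with probability about $h^{-1/2}$. Bounded variance leaves room for $T/h$ shared lines, and so for $T/h^{3/2}$ false alignments.

We also prove that the Fisher information cannot serve as the index in general. Off the Fourier grid, information of order $T$ can be useless without knowledge of the spectra. With five or more sources, it can be insufficient even with that knowledge.

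Several ingredients have antecedents. Parallel real and imaginary parts are used to detect single-source points in sparse component analysis [9]. Our closed-form estimator is a reweighted relative of the fourth-harmonic estimator in [10]. Estimating functions for ICA with unknown variance profiles are studied in [11]. The closest minimax theory concerns a common mean under unknown unequal variances [12–14], and we take from [13] the comparison of counts on the Hellinger scale. The parameter count behind the off-grid example is that of [15].

Section 2 describes the model and the procedures. Section 3 states and proves the results, and Section 4 concludes.

## 2 Independent Component Analysis via Counts of Fourier Vectors

We fix $M\ge2$ and $B\ge2$, write $L=\log T$, and take $T$ large. Unless stated otherwise, the positive constants $c,C$ depend only on $M$ and $B$. For nonzero $a,b\in\mathbb C^M$, let
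$$\angle(a,b)=\big(1-|a^*b|^2/(|a|^2|b|^2)\big)^{1/2}.$$
This is a metric on lines, and a well-conditioned linear map changes it by at most a constant factor. For matrices with columns $a_j$ and $a'_j$, our loss is
$$\operatorname{err}(A,A')=\min_{\text{permutations }\sigma}\ \max_j\angle(a_j,a'_{\sigma(j)}).$$

### 2.1 Review of the Whittle information

Given a taper with $\sum_t\phi_t^2=1$ and a set $\mathcal I$ of $n$ indices, put $\lambda_k=2\pi k/T$ and
$$d_k=\sum_t\phi_tX(t)e^{-i\lambda_kt},\qquad f_j(k)=\mathsf E\Big|\sum_t\phi_tS_j(t)e^{-i\lambda_kt}\Big|^2,\qquad k\in\mathcal I.$$
In the *Whittle model* the $d_k$ are independent with laws $CN(0,A\operatorname{diag}f(k)A^\top)$.

Under the perturbation $A\mapsto A(I+E)$, the Fisher information for $(E_{jl},E_{lj})$ in this model is [2, 7]
$$2\begin{pmatrix}\sum_kf_l/f_j&n\\ n&\sum_kf_j/f_l\end{pmatrix}.\tag{1}$$
For $I\subset\mathcal I$, define
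$$J_{jl}(I)=\min_{\alpha>0}\sum_{k\in I}\frac{(f_j-\alpha f_l)^2}{\alpha f_jf_l}=2\Big\{\Big(\sum_I\frac{f_j}{f_l}\sum_I\frac{f_l}{f_j}\Big)^{1/2}-|I|\Big\}.$$
We call $J_{jl}=J_{jl}(\mathcal I)$ the *Whittle information* of the pair. When $M=2$ we write $J=J_{12}$.

### 2.2 Source Model

The sources are independent, centered, stationary and Gaussian, with autocovariances $\int_{-\pi}^{\pi}e^{iu\lambda}\,dF_j(\lambda)$. As usual in a minimax analysis, the $F_j$ may depend on $T$.

**Condition 1.** We have $\|A\|,\|A^{-1}\|\le B$. Each $F_j$ has total mass at most $B$ and satisfies $dF_j\ge d\lambda/2\pi$.

**Condition 2.** Each $F_j$ is the sum of atoms at Fourier frequencies and an absolutely continuous measure whose autocovariances satisfy $\sum_u|u|\gamma_j(u)^2\le B$.

Finiteness of this sum follows from the smoothness condition in [8]. We treat two models.

* The **grid model** imposes both conditions. Here $\phi_t=T^{-1/2}$, $\mathcal I=\{0<k<T/2\}$ and $q=1$.
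* The **unrestricted model** imposes only Condition 1. Here $\phi_t\propto\exp\{-L^2(t/T-1/2)^2/2\}$, $q=\lceil L^2\rceil$ and $\mathcal I=\{q\le k\le T/2-q\}$.

In both models, Condition 1 and Parseval's identity give
$$f_j(k)\ge1,\qquad\sum_kf_j(k)\le BT.\tag{2}$$

We next define a trimmed information, and the height by which a source dominates all the others:
$$J^*_{jl}=\min_{|\mathcal I\setminus I|\le L^7}J_{jl}(I),\qquad H_j=\max_k\frac{f_j(k)}{\max_{l\ne j}f_l(k)}.$$
Our index for general $M$ is
$$K_{jl}=\max(J^*_{jl},H_j,H_l),\qquad K=\min_{j\ne l}K_{jl}.$$

*Remark.* Suppose $|I|\ge T/4$. By (2) and the Cauchy–Schwarz inequality, both sums in $J_{jl}(I)$ lie in $[cT,BT]$, so the minimizing $\alpha$ lies in $[c,C]$. It follows that $J_{jl}\le CT$ and that the smallest eigenvalue of (1) is of order $J_{jl}$. The Cramér–Rao benchmark is therefore $J_{jl}^{-1/2}$. It also follows that
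$$c\max_k\frac{f_j}{f_l}-2\ \le\ J_{jl}\ \le\ J^*_{jl}+CL^7\max_k\Big(\frac{f_j}{f_l}+\frac{f_l}{f_j}\Big).\tag{3}$$
Hence $K_{jl}\le C(1+J_{jl})\le CT$. For $M=2$ we also have $J\le CL^7K$, so $K$ and $1+J$ agree up to logarithms.

### 2.3 Algorithm

Let $\mathcal E$ consist of the Boolean combinations of three sets of the form $\{y\in\mathbb C^M:y^*Py\ge b\}$, with $P$ Hermitian and $b$ real. For finite measures, put
$$D(\mu,\nu)=\sup_{E\in\mathcal E}\big|\sqrt{\mu(E)}-\sqrt{\nu(E)}\big|.$$
Let $N$ be the counting measure of the vectors $d_k$, and let
$$\mu_{A,f}=\sum_kCN(0,A\operatorname{diag}f(k)A^\top).$$

---

**The confidence set algorithm**

1. Let $\mathcal C_0$ be the set of $A'$ with $\|A'\|,\|A'^{-1}\|\le B$ such that $D(N,\mu_{A',f'})\le L^2$ for some array $f'$ satisfying (2).
2. For each power of two $x\in[L^2T^{2/3},T]$, call a vector $a$ *$x$-supported* if it is a column of a member of $\mathcal C_0$ and, for some $k$,
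$$|d_k|^2\ge x,\qquad\angle(d_k,a)\le x^{-1/2}.$$
3. Let $\mathcal C$ be the set of $A'\in\mathcal C_0$ that have a column within angle $L^8x^{-1/2}$ of every $x$-supported vector, for every such $x$.

Any measurable selection from $\mathcal C$ serves as an estimator. If $\mathcal C$ is empty, return the identity.

---

For two sources we also give a closed form. For a measure $\nu$ of mass $n$, define the whitening functional
$$Q(\nu)=\int_{\mathbb R^M}ww^\top\Big(\frac{\nu\{y:|w^\top y|\le1\}}n-\frac12\Big)_+dw.$$
For $y\in\mathbb C^2$, put
$$R=|y|^2,\qquad z=\big(|y_1|^2-|y_2|^2,\ 2\operatorname{Re}y_1\bar y_2,\ 2\operatorname{Im}y_1\bar y_2\big)/R,\tag{4}$$
so that $z$ lies on the unit sphere. Let $\Psi(y)=\min(R,z_3^{-2})(z_1+iz_2)^2$, and let $G_{jl}(\theta)$ denote rotation by $\theta$ in the coordinate plane $(j,l)$. The estimator is
$$\widetilde A=Q(N)^{-1/2}G_{12}(\tilde\theta),\qquad\tilde\theta=\tfrac14\arg\sum_k\Psi\big(Q(N)^{1/2}d_k\big).\tag{5}$$

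## 3 Consistency and Minimax Rate of Convergence

### 3.1 Statement of the Results

The first theorem shows that $\mathcal C$ covers $A$ without any identifiability assumption, and that its size adapts to the information.

**Theorem 1.** *In either model, the following hold with probability tending to one, uniformly over the model.*

(a) *$A\in\mathcal C$.*

(b) *Every $A'\in\mathcal C$ satisfies $\operatorname{err}(A,A')\le CL^4\sqrt T/\min_{j\ne l}J^*_{jl}$.*

(c) *If $K\ge L^7T^{2/3}$, every $A'\in\mathcal C$ satisfies $\operatorname{err}(A,A')\le CL^{10}\sqrt T/K$.*

Let $r_T(\beta)$ be the infimum of those $r$ for which some estimator satisfies $\mathsf P\{\operatorname{err}(A,\widehat A)>r\}\le1/4$ at every point of the model with $K\ge T^\beta$.

**Theorem 2.** *In either model, and for every fixed $M\ge2$,*
$$r_T(\beta)\asymp1\quad(0<\beta<2/3),\qquad r_T(\beta)=T^{1/2-\beta+o(1)}\quad(2/3<\beta<1).$$
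*For $M=2$ the same holds with $J$ in place of $K$.*

If the $f_j$ are uniformly bounded, Theorem 1(b) and (3) give consistency as soon as $\min J_{jl}\gg L^4\sqrt T$. The jump at $2/3$ is thus caused by tall spectral peaks. For two sources on the grid, we can locate it without logarithms.

**Theorem 3.** *In the grid model with $M=2$, an estimator that is uniformly consistent over $\{J\ge J_T\}$ exists if and only if $J_T/T^{2/3}\to\infty$. In that case (5) satisfies $\operatorname{err}(A,\widetilde A)=O_P(T^{2/3}/J_T)$ uniformly.*

In the unrestricted model, our index is computed from tapered spectra. The exact Fisher information cannot take its place.

**Theorem 4.** *Let $M=2$ and $\eta>0$. For all large $T$ there is a family of pairs $(F_1,F_2)$ satisfying Condition 1 with the following properties.*

(a) *Each source is white noise plus finitely many lines. Distinct line frequencies in $(0,\pi)$ are at least $2\pi/T$ apart, and all but sixteen are Fourier frequencies.*

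(b) *The exact Fisher information for $(E_{12},E_{21})$ has smallest eigenvalue at least $c_\eta T$, where $c_\eta>0$. An estimator that knows $(F_1,F_2)$ has error $O_P(T^{-1/2})$, uniformly over the family.*

(c) *Every estimator based on the data alone has $\mathsf P\{\operatorname{err}(A,\widehat A)\ge1/3\}\ge1/2-\eta$ for some member of the family and some rotation $A$.*

Nor can $K$ be replaced by $\min J_{jl}$ for general $M$.

**Proposition 1.** *For $M\ge5$, the grid model contains spectra with $J_{jl}\ge cT$ for all pairs for which no estimator is uniformly consistent in $A$, even if the spectra are known.*

### 3.2 Proofs

The upper bound rests on a symmetry. The mean of $N$ is unchanged when the phase of any one source is shifted. A second matrix that fits the counts supplies a second, approximate, group of phase symmetries. Together the two groups generate a rotation of a single pair of sources, and near invariance under that rotation limits the information of the pair. After this argument we treat the closed form and the lower bounds.

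#### 3.2.1 Reduction and whitening

**Lemma 1.** (a) *In the grid model there is a law $\mathsf P^\circ$ for the data under which the Whittle model is exact and $\mathsf P(E)\le C/\log(1/\mathsf P^\circ(E))$ for every event $E$.*

(b) *In the unrestricted model, the joint law of the $d_k$ in any residue class modulo $q$ is within $e^{-cL^2}$ of its Whittle law in total variation.*

*Proof.* (a) Let $\Gamma_j$ be the covariance matrix of source $j$, and let $\Gamma_j^\circ$ be its Frobenius projection on the circulant matrices. This projection keeps the diagonal in the Fourier basis. So $\Gamma_j,\Gamma_j^\circ\succeq I$, and the matrices $\Gamma_j^\circ$ define a law $\mathsf P^\circ$ under which the Whittle model is exact.

The atoms contribute a circulant matrix to $\Gamma_j$. Comparing the rest with the circulant whose entries are $\gamma_j(\min(u,T-u))$ gives $\|\Gamma_j-\Gamma_j^\circ\|_F^2\le C$. The symmetrized Kullback–Leibler divergence of the two Gaussian laws is
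$$\tfrac12\operatorname{tr}\{\Gamma_j^{-1}(\Gamma_j-\Gamma_j^\circ)\Gamma_j^{\circ-1}(\Gamma_j-\Gamma_j^\circ)\}\le C.$$
Now use $\mathsf P(E)\log(1/\mathsf P^\circ(E))\le\mathrm{KL}(\mathsf P,\mathsf P^\circ)+\log2$.

(b) The transfer function of the taper is bounded by $\sqrt T$. By Poisson summation and the Gaussian tail bound, it is at most $e^{-cL^2}$ for $\pi q/T\le|\lambda|\le\pi$. Within a residue class, the Fourier coefficients of a source therefore have cross-covariances and pseudo-covariances at most $B\sqrt Te^{-cL^2}$. Their variances are at least one, so Pinsker's inequality gives the claim. ∎

In the unrestricted model we use joint laws only within residue classes, and only for polynomially many events. We may therefore carry out all upper-bound calculations in the Whittle model.

The pseudometric $D$ is invariant under invertible linear maps. For probability measures, $D^2$ is bounded by the squared Hellinger distance, and hence by $\mathrm{KL}$. Minkowski's inequality gives
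$$D^2\Big(\sum_i\mu_i,\sum_i\nu_i\Big)\le\sum_iD^2(\mu_i,\nu_i).\tag{6}$$

**Lemma 2.** *The event $\Omega=\{D(N,\mu_{A,f})\le L^2\}$ has probability tending to one uniformly.*

*Proof.* We use the Vapnik–Chervonenkis symmetrization [16]. Restrict $N$ and its mean $\mu$ to one residue class, and let $N'$ be an independent copy of $N$. Since $\operatorname{Var}N'(E)\le\mu(E)$, each fixed $E$ satisfies $|\sqrt{N'(E)}-\sqrt{\mu(E)}|\le2$ with probability at least $3/4$. Thus
$$\mathsf P\{D(N,\mu)>t+2\}\le\tfrac43\mathsf P\{D(N,N')>t\}.$$
A Hermitian inequality defines a half-space in $M^2$ real features, so $\mathcal E$ has at most $T^C$ traces on the pooled sample. On each trace, $|\sqrt N-\sqrt{N'}|\le|N-N'|/\sqrt{N+N'}$. Swapping each observation with its copy at random and applying Hoeffding's inequality bounds the last probability by $2T^Ce^{-t^2/2}$. Take $t=C\sqrt L$ with $C$ large, and combine the $q$ classes by (6). ∎

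Put $\varepsilon=L^2/\sqrt T$ and $Q_0=Q(\mu_{I,f})$. By (2), the function $m(w)=\mu_{I,f}\{|w^\top y|\le1\}/n$ satisfies
$$1-C|w|^2\le m(w)\le|w|^{-2}.$$
It is even in each coordinate, so $Q_0$ is diagonal with entries in $[c,C]$.

If $\nu$ has mass $n$ and $D(\nu,\mu_{I,f})\le2L^2$, the corresponding function for $\nu$ is within $C\varepsilon$ of $m$. Both integrands in the definition of $Q$ then vanish for $|w|\ge2$. This gives the first relation below, and a change of variables gives the second for every real invertible $V$:
$$\|Q(\nu)-Q_0\|\le C\varepsilon,\qquad Q(V\nu)=|\det V|^{-1}V^{-\top}Q(\nu)V^{-1}.\tag{7}$$
Here $V\nu$ denotes the image measure.

We now pass to *standard coordinates* $y_k=Q_0^{1/2}A^{-1}d_k$. The true columns become the axes $e_j$. The coordinates of $y_k$ are independent, with variances $g_j(k)=(Q_0)_{jj}f_j(k)$. Let $\mu$ be the sum of the laws of the $y_k$. For unitary $V$ and a unit vector $u$, define
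$$\ell(V)=D(V\mu,\mu),\qquad\chi(u)=\sup_\theta\ell\big(I+(e^{i\theta}-1)uu^*\big).$$
The function $\ell$ is subadditive, is unchanged by inversion, and vanishes on diagonal unitary matrices. Consequently
$$\chi(e_j)=0,\qquad\chi(Vu)\le\chi(u)+2\ell(V).\tag{8}$$

**Lemma 3.** *On $\Omega$, for each $A'\in\mathcal C_0$ there is a real orthogonal $U$ whose columns are within angle $C\varepsilon$ of those of $A'$ in standard coordinates. Every column $u$ of $U$ satisfies $\chi(u)\le CL^2$.*

*Proof.* Let $f'$ witness that $A'\in\mathcal C_0$. Put $V=A^{-1}A'$ and $Q_0'=Q(\mu_{I,f'})$. By (7),
$$V^\top Q_0V=|\det V|^{-1}Q'_0+O(\varepsilon).$$
Polar decomposition gives $Q_0^{1/2}V=(I+E)U\Delta$, where $\|E\|\le C\varepsilon$ and $\Delta$ is diagonal with entries in $[c,C]$.

Write $\mu''=U\Delta\mu_{I,f'}=\sum_kCN(0,\Sigma_k)$. The divergence of $(I+E)\,CN(0,\Sigma_k)$ from $CN(0,\Sigma_k)$ is
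$$\operatorname{tr}(\Sigma_k^{-1}E\Sigma_kE^\top)+2\operatorname{tr}E-2\log\det(I+E)\le C\varepsilon^2\sum_jf'_j(k).$$
By (2) and (6), $D((I+E)\mu'',\mu'')\le CL^2$. Since $D((I+E)\mu'',\mu)\le2L^2$, we get $D(\mu,\mu'')\le CL^2$. Finally, $\mu''$ is exactly invariant under $I+(e^{i\theta}-1)uu^\top$ for every column $u$ of $U$. ∎

#### 3.2.2 Confusable pairs

**Lemma 4.** *Let $u$ be a real unit vector whose largest and second largest coordinates in modulus are $u_j$ and $u_l\ne0$. Then, for all $t$,*
$$\ell(G_{jl}(t))\le C\chi(u)\,(1+|t|/|u_l|).$$

*Proof.* After sign changes we may assume $u\ge0$. Write $u=e_j\cos\alpha+v\sin\alpha$, where $v\perp e_j$ is a unit vector. Then $\cos\alpha\ge M^{-1/2}$.

The image of $e_j$ under $I+(e^{i\theta}-1)uu^\top$ lies in the complex span of $e_j$ and $v$. As $\theta$ varies, the modulus of its $v$-coordinate takes every value in $[0,\sin2\alpha]$. A diagonal unitary matrix removes the phases of both coordinates. By (8), therefore,
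$$\chi(u^s)\le2\chi(u)\quad\text{for }u^s=e_j\cos s+v\sin s,\quad 0\le s\le s_0:=\frac{\sin\alpha}{2\sqrt M}.$$
The same bound holds for $\bar u^s$, obtained from $u^s$ by changing the sign of coordinate $l$.

Fix $t\in[0,s_0]$. Since $\langle u^t,\bar u^t\rangle\ge\cos2t\ge1/2$, the intermediate value theorem gives $s\in[0,t]$ with $2\langle u^s,\bar u^t\rangle\sin s=\sin t$. Put
$$p=2\langle u^s,\bar u^t\rangle u^s-\bar u^t.$$
Up to sign, $p$ is the image of $\bar u^t$ under the reflection $I-2u^su^{s\top}$. Thus $p$ is a unit vector and $\chi(p)\le6\chi(u)$. By the choice of $s$, its component orthogonal to $e_j$ is exactly $(2v_l\sin t)e_l$.

The product of the reflections along $p$ and $e_j$ is therefore $G_{jl}(\pm2\arcsin(2v_l\sin t))$, and $\ell$ is at most $6\chi(u)$ on it. As $t$ varies, these angles cover $[0,cu_l]$ up to sign. Subadditivity handles larger angles. ∎

Call a pair $(j,l)$ *$\delta$-confusable* if
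$$\ell(G_{jl}(t))\le C_1L^2(1+|t|/\delta)\quad\text{for all }t,$$
where $C_1$ is the product of the constants in Lemmas 3 and 4. This is a deterministic property of the spectra, and it persists when $\delta$ decreases. For such a pair, let $g_k^+$ and $g_k^-$ be the larger and the smaller of $g_j(k)$ and $g_l(k)$, and put $\rho_k=g_k^+/g_k^-$.

**Lemma 5.** *If $(j,l)$ is $\delta$-confusable and $L^3/\sqrt T\le\delta\le1$, then*
$$J^*_{jl}\le CL^4\sqrt T/\delta,\tag{9}$$
$$\sum_{k:\,g_k^+\ge x}\min(\rho_k,\delta^{-2})\le C(L^6\delta^{-2}+T/x)\qquad\text{for all }x>0.\tag{10}$$

*Proof.* Apply (4) to coordinates $j,l$ of $y_k$. Given $R$, the vector $z$ has density on the sphere proportional to $e^{\pm\kappa z_1}$, where
$$\kappa=\tfrac12R\,(1/g_k^--1/g_k^+).$$
The rotation $G_{jl}(t)$ fixes $R$ and $z_3$, and rotates $(z_1,z_2)$ by $2t$.

Let $\nu$ be the sum over $k$ of the laws of $(R,\kappa)$. Then $\nu(R\ge x)\le CT/x$ and $\kappa\le CR$. Also, for each $k$,
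$$\mathsf P\{R\ge g_k^+,\ \kappa\ge(\rho_k-1)/2\}\ge1/e.\tag{11}$$

For a power of two $h\in[4,T^2]$, consider the double cap $\{|z_1|\ge1-1/h\}$. Its conditional probability is $p=1-\sinh(\kappa-\kappa/h)/\sinh\kappa$, and
$$1-e^{-\kappa/h}\le p\le(1+\kappa)/h.$$
Some $G_{jl}(t)$ with $|t|\le C/\sqrt h$ moves this set to one that is disjoint from it up to a null set. Let $p'$ be the conditional probability of the moved set.

The two sets have equal area and are symmetric under $z\mapsto-z$. The first is a superlevel set of the symmetrized density, which is proportional to $\cosh\kappa z_1$. Hence $p\ge p'$ for every $\kappa$. For $\kappa\ge h$ we have, moreover, $p-p'\ge2p-1\ge1-2/e$.

Put
$$n_x(h)=\nu(R\ge x,\ \kappa\ge h),\qquad Z_x(h)=\sum_{4\le h'\le h}h'\,n_x(h'),$$
where $h'$ runs over powers of two. Intersecting the two double caps with $\{R\ge x\}$ gives sets $E,E'\in\mathcal E$. The bounds on $p$ and $p'$ show that
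$$c\,n_x(h)\le\mu(E)-\mu(E')\le2\ell(G_{jl}(t))\sqrt{\mu(E)},\qquad h\mu(E)\le C\{T/x+Z_x(h)\}.$$
Therefore
$$h\,n_x(h)\le CL^2(\sqrt h+1/\delta)\{T/x+Z_x(h)\}^{1/2}.$$
Summing over the $O(L)$ values $h'\le h$ and solving for $Z_x(h)$ gives
$$Z_x(h)\le CL^6(h+\delta^{-2})+CL^3(\sqrt h+1/\delta)\sqrt{T/x}.\tag{12}$$

To prove (10), take $h\in[4\delta^{-2},8\delta^{-2}]$. By (11), each $k$ with $g_k^+\ge x$ and $\rho_k\ge9$ contributes at least $c\min(\rho_k,h)$ to $Z_x(h)$. The remaining terms in (10) total at most $CT/x$. So (10) follows from (12).

To prove (9), take $x=ch$ with $c$ so small that $\kappa\ge h$ implies $R\ge x$. Then (11), (12) and $\delta\ge L^3/\sqrt T$ give
$$\#\{k:\rho_k\ge r\}\le CL^6+CL^3\sqrt T/(\delta r),\qquad r\ge9.$$
For $i>L^7$, the $i$th largest ratio is thus either below $9$ or at most $CL^3\sqrt T/(\delta i)$. After the $\lfloor L^7\rfloor$ largest are removed, the ratios that are at least $9$ sum to at most $CL^4\sqrt T/\delta$.

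For the small ratios, compare the set $\{|z_1|>|z_2|\}\in\mathcal E$ with its image under $G_{jl}(\pi/4)$. Their conditional probabilities differ by
$$\frac{\int|\cosh\kappa z_1-\cosh\kappa z_2|\,dz}{2\int\cosh\kappa z_1\,dz}\ge c\min(\kappa^2,1).$$
Indeed, the left side is continuous and positive for $\kappa>0$, has order $\kappa^2$ at zero, and tends to one at infinity. Confusability and (11) now give
$$\sum_k\min\{(\rho_k-1)^2,1\}\le CL^2\sqrt T/\delta.$$
With $\alpha=(Q_0)_{ll}/(Q_0)_{jj}$, the summands defining $J_{jl}$ are $(\rho_k-1)^2/\rho_k$. This proves (9). ∎

#### 3.2.3 Upper bounds

*Proof of Theorem 1.* We work on $\Omega$, so that $A\in\mathcal C_0$.

(a) Suppose $A\notin\mathcal C$. Then some $x$-supported vector $a$ is at angle more than $L^8x^{-1/2}$ from every true column. In standard coordinates, Lemma 3 places $a$ within $C\varepsilon\le CL^2x^{-1/2}$ of a unit vector $u$ with $\chi(u)\le CL^2$.

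Let $j,l$ be as in Lemma 4, and take a power of two $\delta$ with $\delta\le|u_l|<2\delta$. Then $cL^8x^{-1/2}\le\delta\le1$, and $(j,l)$ is $\delta$-confusable. Because $a$ is real, the frequency $k$ that supports it satisfies
$$|y_{kj}|^2\ge cx,\qquad|\operatorname{Im}\zeta_k|\le Cx^{-1/2},\qquad c\delta\le|\zeta_k|\le C\delta,\tag{13}$$
where $\zeta_k=y_{kl}/y_{kj}$. We bound the probability that (13) holds for some $k$, some such $x$ and $\delta$, and some $\delta$-confusable pair.

If $g_k^+<x/L^2$, the first inequality in (13) has probability at most $e^{-cL^2}$. For the other $k$, note that the density of $\zeta_k$ at $\zeta$ is
$$\frac{g_j/g_l}{\pi(1+|\zeta|^2g_j/g_l)^2}\le\min(\rho_k,|\zeta|^{-2}).$$
The region for $\zeta_k$ in (13) has area at most $C\delta x^{-1/2}$. By (10), the probabilities of (13) for these $k$ sum to at most
$$C\delta x^{-1/2}(L^6\delta^{-2}+TL^2/x).$$
Summing over $\delta$ gives $C(L^{-2}+TL^2x^{-3/2})$. Summing over the $O(L)$ values $x\ge L^2T^{2/3}$ and over pairs gives $C/L$. This proves (a).

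(b) Given $A'\in\mathcal C$, take $U$ from Lemma 3. Let $\delta$ be the maximum, over the columns of $U$, of the second largest modulus of a coordinate. Let it be attained at the column $u$ and the pair $(j,l)$.

If $\delta$ is small, orthogonality forces the columns of $U$ to lie near distinct axes. In every case, therefore, $\operatorname{err}(A,A')\le C(\delta+\varepsilon)$. The pair $(j,l)$ is $\delta$-confusable when $\delta>0$, so either $\delta<L^3/\sqrt T$ or (9) applies. Since $J^*_{jl}\le CT$, both cases give
$$\operatorname{err}(A,A')\le CL^4\sqrt T/J^*_{jl}.\tag{14}$$

(c) For each source $i$ with $H_i\ge K$, fix a frequency $k$ that attains $H_i$. With probability $1-O(L^{-2})$, we have $|y_{ki}|^2\ge g_i(k)/L^2$ and $|y_{km}|^2\le Lg_m(k)$ for all $m\ne i$. Then
$$|d_k|^2\ge cK/L^2,\qquad\angle(d_k,a_i)^2\le CL^3/K.$$
Hence $a_i$ is $x$-supported for the power of two $x\in(K/(2L^4),K/L^4]$, which lies in the permitted range.

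Take $A',U,u,\delta,j,l$ as in (b). If $J^*_{jl}\ge K$, use (14). Otherwise $H_i\ge K$ for some $i\in\{j,l\}$. By the definition of $\mathcal C$, some column $u'$ of $U$ is within $\delta'=CL^{10}/\sqrt K$ of $e_i$.

If $u'=u$, all coordinates of $u$ but one have modulus at most $\delta'$. If $u'\ne u$, orthogonality gives $|u_i|\le\delta'$. In both cases $\delta\le\delta'$. Finally, $K^{-1/2}\le C\sqrt T/K$. ∎

*Proof of Theorem 3, sufficiency.* By (7), on $\Omega$ we have
$$Q(N)^{1/2}d_k=(I+E)G_{12}(\theta)y_k,$$
where $E$ is real, $\|E\|\le C\varepsilon$, and $\theta$ is deterministic. Here we have absorbed a scalar in $[c,C]$, and possibly the sign of one coordinate, into the standard coordinates. It suffices to estimate $\theta$ modulo $\pi/2$.

A real matrix multiplies $\operatorname{Im}y_1\bar y_2$ by its determinant. Thus $I+E$ changes $R$ and $z_3$ by factors $1+O(\varepsilon)$, and $|\Psi((I+E)y)-\Psi(y)|\le C\varepsilon|y|^2$. The sum in (5) is therefore
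$$e^{4i\theta}\sum_k\Psi(y_k)+O_P(L^2\sqrt T).$$

Condition on all the pairs $(R,z_3)$. The argument $\psi$ of $z_1+iz_2$ is then von Mises, centered at $0$ or $\pi$, with concentration $\kappa'=\kappa(1-z_3^2)^{1/2}$. In terms of modified Bessel functions,
$$\mathsf Ee^{2i\psi}=I_2(\kappa')/I_0(\kappa')\ge c\min(\kappa'^2,1),\qquad\operatorname{Var}e^{2i\psi}\le C/(1+\kappa').$$
Write $w=\min(R,z_3^{-2})$. The conditional mean $s_k$ of $\Psi(y_k)$ is real, and
$$s_k\ge cw(1-z_3^2)^2\min(\kappa^2,1).$$
The conditional variance is at most $Cv_k^2$, where $v_k=w/\sqrt{1+\kappa}$.

We first bound the noise. Given $R$, the density of $z_3$ is at most $\kappa I_0(\kappa)/(2\sinh\kappa)\le C\sqrt{1+\kappa}$. Hence
$$\mathsf P(v_k>t\mid R)\le C\,\mathbf 1\{R>t\sqrt{1+\kappa}\}\,(1+\kappa)^{1/4}t^{-1/2}\le CRt^{-3/2},$$
and so $\sum_k\mathsf P(v_k>t)\le CTt^{-3/2}$. Truncating at a large multiple of $T^{2/3}$ gives $\sum_kv_k^2=O_P(T^{4/3})$. Therefore
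$$\sum_k\Psi(y_k)=\sum_ks_k+O_P(T^{2/3}).$$

We next bound the signal. The variables $R/g_k^+$, $1/(\rho_kz_3^2)$ and $1-z_3^2$ are bounded away from zero in probability, uniformly in $k$ and in the spectra. For the second, use $z_3^2\le4|y_-|^2/|y_+|^2$, where $y_\pm$ is the coordinate with variance $g_k^\pm$. For the third, use $|z_3|\le|\sin\varphi|$, where the phase difference $\varphi$ is uniform.

Put $\iota_k=(\rho_k-1)^2/\rho_k$. Since $g_k^+\ge c\rho_k$ and $\kappa=(R/g_k^+)(\rho_k-1)/2$, for every $\eta>0$ there is $b>0$ such that $\mathsf P(s_k<b\iota_k)\le\eta$ uniformly. Markov's inequality applied to $\sum_k\iota_k\mathbf 1\{s_k<b\iota_k\}$ shows that
$$\sum_ks_k\ge\tfrac b2\sum_k\iota_k\ge\tfrac b2J$$
with probability at least $1-2\eta$. So $\tilde\theta-\theta=O_P(T^{2/3}/J)$ modulo $\pi/2$. Lemma 1(a) transfers this bound to the grid model. ∎

#### 3.2.4 Lower bounds on the grid

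*Proof of Theorem 2 and of necessity in Theorem 3.* Theorem 1 gives the upper bound, and (3) allows $K$ to be replaced by $J$ when $M=2$.

For the lower bounds, let $A=G_{12}(\theta)$, and let each source be unit white noise plus atoms at Fourier frequencies. The untapered Fourier vectors are then exactly independent. We may prescribe their source variances $p_j(k)\ge1$, and Conditions 1 and 2 hold if $\sum_k(p_j(k)-1)\le T/2$.

Choose disjoint sets $I_1,\dots,I_M$ of multiples of $q$ in $\mathcal I$, each of size $m\asymp T/q$, and place atoms only there. On these sets,
$$f_j(k)=1+\gamma\,(p_j(k)-1)+O(e^{-cL^2}),\qquad\gamma=\Big(\sum_t\phi_t\Big)^2\Big/T\in[c/L,1].$$
For $l\ge3$, set $p_l=2$ on $I_l$ and $p_l=1$ elsewhere. Sources 1 and 2 will have atoms only in $I_1$. Comparing $I_l$ with $I_2$ shows that $J^*_{jl}\ge cm\gamma^2\ge T^\beta$ whenever $l\ge3$. It remains to design the pair $(1,2)$.

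*Many weak lines.* Let $\beta>2/3$. Independently for $k\in I_1$, let $(p_1,p_2)$ be $(1+\delta,1)$ or $(1,1+\delta)$ with equal probability. Comparison with $I_2$ gives $J^*_{12}\ge cm\gamma^2\delta^2$ for every outcome. Choose $\delta\le1$ so that this bound equals $T^\beta$.

Let $y$ be the first two coordinates of $A^\top$ times an untapered Fourier vector with $k\in I_1$. Its mixture density is a function of $|y|$ times $\cosh\{\kappa(|y_1|^2-|y_2|^2)\}$, with $\kappa=\delta/(2+2\delta)$. The score for $\theta$ is therefore at most $2\kappa^2|y|^4$ in modulus, and the Fisher information of the whole mixture experiment is at most $Cm\delta^4$.

The Hellinger distance between the mixtures at $0$ and at $\theta$ is thus at most $C\theta\sqrt m\,\delta^2$. Their total variation distance is below $1/2$ for
$$\theta=c/(\sqrt m\,\delta^2)=T^{1/2-\beta-o(1)}.$$
The two-point argument gives $r_T(\beta)\ge c\theta$.

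*One line among shared lines.* Let $2\le h\le m/2$, and choose $r=2\lfloor m/(2h)\rfloor$ frequencies in $I_1$. Put $(p_1,p_2)=(h,h)$ at all of them except one, chosen uniformly, where $(p_1,p_2)=(h,1)$. Then $H_1\ge c\gamma h$.

Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the data when $\theta$ is uniform on $[0,\pi/8]$ and on $[\pi/4,3\pi/8]$, respectively. Matrices from these two intervals are at distance at least $\sin(\pi/8)$. Let $\mathsf P_*$ be the law with $(h,h)$ at all $r$ frequencies. It does not depend on $\theta$.

At the exceptional frequency, the likelihood ratio with respect to $\mathsf P_*$ is
$$\Lambda_\theta(y)=h\exp\{-(1-1/h)|w_\theta^\top y|^2\},\qquad w_\theta=G_{12}(\theta)e_2.$$
A Gaussian integral gives
$$\mathsf E_*\Lambda_\theta\Lambda_{\theta'}=\frac{h^2}{2h-1+(h-1)^2\sin^2(\theta-\theta')}.$$
The average of this over $\theta,\theta'$ in either interval is at most $C\sqrt h$. The ratio $d\mathsf P_i/d\mathsf P_*$ is an average of $r$ independent nonnegative terms of mean one. Its variance is therefore at most
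$$v=Ch^{3/2}/m.$$

If $\beta<2/3$, take $h=T^{\beta'}$ with $\beta<\beta'<2/3$. Then $K\ge T^\beta$ and $v\to0$. So the total variation distance between $\mathsf P_0$ and $\mathsf P_1$ tends to zero, and $r_T(\beta)\ge c$. This completes the proof of Theorem 2.

For Theorem 3, suppose $J_T=O(T^{2/3})$ along a subsequence. By (3), a sufficiently large constant multiple $h$ of $T^{2/3}$ gives $J\ge J_T$, and $v$ stays bounded. Now $d\mathsf P_0/d\mathsf P_*$ is at least half the average of its first $r/2$ terms, and $d\mathsf P_1/d\mathsf P_*$ is at least half the average of its last $r/2$ terms. These two averages are independent under $\mathsf P_*$. By the Paley–Zygmund inequality, each is at least $1/2$ with probability at least $1/(4+8v)$. Hence
$$\int\min(d\mathsf P_0,d\mathsf P_1)\ge\tfrac14(4+8v)^{-2},$$
which rules out uniform consistency. ∎

*Proof of Proposition 1.* Add lines at $M-1$ Fourier frequencies to unit white noise. Line $k$ has the same fixed small power in every source except source $k$, from which it is absent. By (3), $J_{jl}\ge cT$ for every pair.

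Let $A$ be Haar distributed on the orthogonal group. Without knowing $A$, one can simulate the data from $Y=(A\xi_k)_{k<M}$, where the $\xi_k$ are independent standard complex Gaussian vectors with $k$th coordinate set to zero. The experiment $Y$ does not depend on $T$.

The smooth map $(A,\xi)\mapsto Y$ has a domain whose dimension exceeds that of its target by $(M-1)(M-4)/2>0$. Apply the constant rank theorem near a point of maximal rank. It shows that, with positive probability, the conditional law of $(A,\xi)$ given $Y$ has a nonatomic component. The same is true for $A$, because $\xi_k=A^\top Y_k$. Each class of orthogonal matrices at mutual loss zero is finite. The Bayes risk is therefore bounded below by a positive constant that does not depend on $T$. ∎

#### 3.2.5 Lines off the grid

*Proof of Theorem 4.* Put $\mathcal O=\{0,\dots,18\}$ and $\sigma_k=|k|^{-5/4}$. Let $x=(x_1,\dots,x_{16})$ range over the box $|x_p-18p/17|\le1/40$. For $s\in[0,1]$, define the $\mathbb C^2$-valued process
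$$Z(s)=\sum_{p=1}^{16}z_pe^{2\pi ix_ps}+\sum_{k\in\mathbb Z\setminus\mathcal O}\sigma_k\xi_ke^{2\pi iks},$$
where the $z_p$ and $\xi_k$ are independent $CN(0,I_2)$ vectors. The series converges uniformly almost surely. Let $Z_T$ omit the terms with $|k|>T/8$.

Let $W$ be standard bivariate white noise, let $\zeta_1,\zeta_2$ be $CN(0,1)$, and take all these variables independent. With $\omega=2\pi\lfloor T/4\rfloor/T$ and a constant $\delta\in(0,1]$ to be chosen, set
$$S(t)=W(t)+\tfrac14\operatorname{Re}\Big[e^{i\omega t}\big\{Z_T(t/T)+\delta\zeta_1e_1+\delta\zeta_2e_2e^{36\pi it/T}\big\}\Big].$$
For each $x$, the two coordinates are independent stationary Gaussian sources that satisfy Condition 1 and (a).

*Known spectra.* The $x_p$ stay away from the integers, and the $k$th Fourier coefficient of $e^{2\pi ix_ps}$ is $(e^{2\pi ix_p}-1)/\{2\pi i(x_p-k)\}$. Cauchy matrices are invertible. Hence there is $g(s)=\sum_{k\in\mathcal O}c_ke^{-2\pi iks}$, with coefficients bounded uniformly in $x$, such that $\int_0^1g(s)e^{2\pi ius}ds$ equals one at $u=0$ and vanishes at $u=x_1,\dots,x_{16},18$.

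Consider the statistic
$$\frac2T\sum_tg(t/T)e^{-i\omega t}X(t).$$
It annihilates the lines with $k\notin\mathcal O$ exactly. For the other lines, the Riemann sum errors and the negative-frequency terms are $O(1/T)$. The statistic thus equals $\delta\zeta_1a_1/4$ plus a remainder of mean square $O(1/T)$, and it estimates the direction of $a_1$ at rate $T^{-1/2}$. The second column is treated in the same way.

The same linear functional has variance at least $c\delta^2$ on $S_1$ and at most $C/T$ on $S_2$. So $\Gamma_2^{-1}\Gamma_1$ has an eigenvalue at least $c\delta^2T$. At least $T-4$ of its eigenvalues equal one, because $\Gamma_1-\Gamma_2$ has rank at most four. The same holds with the sources exchanged. The exact information matrix [7],
$$\begin{pmatrix}\operatorname{tr}\Gamma_1^{-1}\Gamma_2&T\\T&\operatorname{tr}\Gamma_2^{-1}\Gamma_1\end{pmatrix},$$
therefore has smallest eigenvalue at least $c\delta^2T-4$. This proves (b).

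*Unknown spectra.* Draw $x$ uniformly from its box. We claim that, for $v=(v_k)\in(\mathbb C^2)^{\mathcal O}$,
$$d_{TV}\Big(Z,\ Z+\sum_{k\in\mathcal O}v_ke^{2\pi iks}\Big)\to0\qquad\text{as }v\to0.\tag{15}$$

Put $b_p=z_p(e^{2\pi ix_p}-1)/(2\pi i)$, regarded as a vector in $\mathbb R^4$. The latent vector $(x,b)\in\mathbb R^{80}$ has a density that is continuous on the interior of its support. The Fourier coefficients, which determine $Z$, are
$$\widehat Z_k=\sum_p\frac{b_p}{x_p-k}+\sigma_k\xi_k\mathbf 1\{k\notin\mathcal O\}.$$
Define
$$\psi(u)=\Big(\big((u-k)^{-1}\big)_{k\in\mathcal O},\,1\Big)\in\mathbb R^{20},\qquad\Phi(x,b)=\sum_pb_p\otimes\psi(x_p)\in\mathbb R^{80}.$$
Thus $\Phi$ lists the coefficients $\widehat Z_k$ for $k\in\mathcal O$, followed by $\sum_pb_p$.

A nonzero linear functional of $\psi(u)$ has the form $P(u)/\prod_{k\in\mathcal O}(u-k)$, with $P\ne0$ of degree at most $19$. Hence the sixteen vectors $\psi(x_p)$, together with any four of the derivatives $\psi'(x_p)$, span $\mathbb R^{20}$. Divide the indices $p$ into four groups of four, and take $b_p$ to be the $i$th basis vector of $\mathbb R^4$ on group $i$. At this point the differential of $\Phi$ is onto. Its Jacobian determinant is analytic, so it is nonzero almost everywhere.

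Given $\eta'>0$, choose finitely many disjoint closed balls in the interior of the support, carrying latent probability at least $1-\eta'$, near each of which $\Phi$ is a diffeomorphism. For small $v$, define $(x',b')$ on these balls as the nearby solution of
$$\Phi(x',b')=\Phi(x,b)+(v,0).$$
This map tends to the identity in $C^1$ as $v\to0$. It therefore changes the latent law, restricted to the balls, by $o(1)$ in total variation.

Passing to $(x',b')$ shifts the coefficients in $\mathcal O$ by exactly $v$, and it preserves $\sum_pb_p$. For $k\notin\mathcal O$, the identity
$$\frac1{u-k}=-\frac1k+\frac u{k(u-k)}$$
then shows that the conditional mean of $\widehat Z_k$ changes by $o(1)k^{-2}$, uniformly on the balls and in $k$. Since $\sum k^{-4}\sigma_k^{-2}<\infty$, these shifts change the conditional Gaussian law of $(\widehat Z_k)_{k\notin\mathcal O}$ by $o(1)$ in total variation. Integrating over the latent vector bounds the distance in (15) by $2\eta'+o(1)$. This proves the claim.

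Finally, take $A=I$ or $A=G_{12}(\pi/4)$. Replacing $Z_T$ by $Z$ adds to the record a signal of expected total energy
$$O\Big(T\sum_{|k|>T/8}\sigma_k^2\Big)=O(T^{-1/2}).$$
Because of the independent white noise, this changes the law of the data by $o(1)$ in total variation. The laws of $Z$ and $W$ are invariant under $A$. By (15) and dominated convergence, we can choose $\delta$, independently of $T$, so that deleting the two terms in $\delta$ changes either law by at most $\eta/2$. After this deletion the two laws coincide.

For large $T$, the two mixture laws of the data are therefore within $2\eta$ in total variation. Since $\operatorname{err}(I,G_{12}(\pi/4))=2^{-1/2}>2/3$, the two-point argument gives (c). ∎

## 4 Conclusion

For Gaussian sources satisfying Condition 1, we have determined the minimax exponent of ICA in terms of the index $K$. For two sources, $K$ is the Whittle information up to logarithms. Not knowing the spectra then raises the error scale from the Cramér–Rao value $J^{-1/2}$ to about $\sqrt T/J$, and shared lines make uniformly consistent separation impossible below $J\approx T^{2/3}$. Off the grid, even exact information of order $T$ can be hidden. These lower bounds use spectra that vary with $T$, so they do not conflict with consistency results for fixed spectra.

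We have not optimized the logarithms, and we do not give a fast implementation of the confidence set. The minimax rate in terms of the untrimmed information remains open for $M=3$ and $M=4$. The construction in Theorem 4 balances five real parameters per line against four real observations per frequency. This suggests that the effect persists up to a line spacing of $5/4$ Fourier bins, but we have not proved it.
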